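# Selecting Prototypes Online with Bounded Memory: The Cost of Approximate Submodularity in Coverage Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Schlegel, Pan, Chen and White (2017) select $b$ kernel prototypes from an unending stream, assuming that the optimal prototypes approximately reappear within every period of $\rho$ steps. Their guarantee takes effect after order $b$ periods. We show that this wait is unavoidable in the worst case once the criterion is only approximately submodular. For submodularity ratio $\gamma<1$, any constant approximation ratio needs $\Omega((1-\gamma)b)$ periods, and $O(1+(1-\gamma)b)$ periods give a ratio close to $\gamma/4$. For their generalized coherence criterion, with a normalized kernel and regularizer $\lambda$, the best worst-case ratio after $p$ periods is $\Theta(\min\{\lambda p^2/b,\ \lambda/(1+\lambda)\})$. For fixed $\lambda$ and large $b$, it is asymptotic to $4\lambda p^2/b$ when $1\ll p\ll\sqrt b$, and to $\lambda/(1+\lambda)$ when $p\gg\sqrt b$ and $\rho$ is known. These statements concern streams in which the optimal prototypes recur exactly, and algorithms that choose among observed points using memory polynomial in $b$, $p$ and the size of an observation.

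## 1. Introduction

A kernel representation describes an observation by its similarities to $b$ prototypes. A continual learner must choose these prototypes as the data go by, and cannot return to an observation it has discarded. Schlegel et al. (2017) proposed *coverage time* as a replacement for the multiple passes of streaming algorithms (Gomes & Krause, 2010): within any $\rho$ steps, the stream shows something close to each member of the optimal set $S^*$. We call $\rho$ steps a *period*.

Their OnlineGreedy algorithm swaps a prototype whenever this improves the criterion $g$ by $\epsilon_t$, and its guarantee starts after $g(S^*)/\epsilon_t$ periods. A constant ratio requires $\epsilon_t=O(g(S^*)/b)$, so the wait is of order $b$ periods. They also introduced a generalized coherence criterion, which need not be submodular. For its sake they extended the analysis to criteria with submodularity ratio $\gamma<1$ (Das & Kempe, 2011), expecting $\gamma$ to be close to one.

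Earlier work does not say whether this wait is necessary. For submodular criteria, one pass gives a constant ratio (Badanidiyuru et al., 2014). Gurumoorthy & Dhurandhar (2018) give one-pass guarantees for prototype selection that depend on restricted concavity and smoothness parameters. The closest lower bound is due to Elenberg et al. (2017). For $\gamma=1/2$, they rule out a constant ratio with sublinear memory in one adversarial pass, by hiding half of the optimal set among dummy elements. They point out that their proof relies on each element being seen only once. Under coverage, the optimal set keeps coming back.

In this work, we prove lower bounds that survive this recurrence, together with matching upper bounds. For every fixed $\gamma<1$, order $b$ periods are necessary, so the convergence time of Schlegel et al. cannot be improved in order by any algorithm with polynomial memory. Their coherence criterion is easier: the optimal ratio grows quadratically with the number of periods and saturates after order $\sqrt b$ periods, for fixed $\lambda$. The saturation level is $\lambda/(1+\lambda)$, which also shows that the ratio $1/2$ stated in their extension needs a correction. The lower bounds allow randomization, unlimited computation, arbitrary encodings in memory and full knowledge of the criterion.

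## 2. Using coverage time

Let $g$ be a monotone set function on an observation space $\mathcal X$, with $g(\emptyset)=0$. Write $g(x\mid S)=g(S\cup\{x\})-g(S)$. Let $S^*$ be a maximizer among sets of size at most $b$, and let $g^*=g(S^*)$. The function has submodularity ratio at least $\gamma\in(0,1]$ if, for all finite $S$ and $A$,

$$\gamma\,\big(g(S\cup A)-g(S)\big)\le\sum_{x\in A}g(x\mid S).\tag{1}$$

Our hard instances also satisfy

$$\gamma\sum_{z\in S}g(z\mid S\setminus\{z\})\le g(S),\tag{2}$$

which implies Assumption 5 of Schlegel et al.

**Assumption 1** (Coverage). *For each $z\in S^*$, any $\rho$ consecutive observations include an $x$ such that $g(z\mid S)\le g(x\mid S)+\epsilon_r$ for all $S$ with $|S|\le b$.*

Unlike their Assumption 3, this holds surely and uses one $x$ for all $S$. We say that $S^*$ *recurs exactly* if one can always take $x=z$. Exact recurrence implies both assumptions with no error, and all our lower bounds satisfy it.

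An *algorithm with $M$ bits* keeps a state in $\{0,1\}^M$ between observations. It may use $g$, $\rho$, the time and a random seed for free. At time $t$ it decodes from its state a set $S_t$ of at most $b$ prototypes, all of which must have been observed.

To define the coherence criterion, let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $k(x,x)=1$. For $\lambda>0$ and a finite weighting measure $\mu$ on $\mathcal X$, set

$$g(S)=\int \mathbf k(x,S)^\top(\mathbf K_S+\lambda\mathbf I)^{-1}\mathbf k(x,S)\,\mu(dx).\tag{3}$$

This is the value of a ridge regression with labels $y(z)=k(\cdot,z)\in L^2(\mu)$. Let $F$ range over linear maps from features to labels, with the Hilbert–Schmidt norm, and write $F(z)=F\phi(z)$. The standard primal and dual forms are

$$
\begin{aligned}
g(S)&=\min_F\ \|F\|^2+\lambda^{-1}\sum_{z\in S}\|y(z)-F(z)\|^2\\
&=\max_\beta\ 2\sum_{z\in S}\langle\beta_z,y(z)\rangle-\Big\|\sum_{z\in S}\beta_z\phi(z)^\top\Big\|^2-\lambda\sum_{z\in S}\|\beta_z\|^2 .
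\end{aligned}\tag{4}
$$

Write $F_S$ for the minimizer and $r_S=y-F_S$ for its residual. Then

$$\|F_S\|^2\le g(S),\qquad \sum_{z\in S}\|r_S(z)\|^2\le\lambda g(S).\tag{5}$$

**Lemma 1.** *Let $\nu>0$. Let $E$ and $F$ be the minimum and minimizer of $\nu\|F\|^2+\lambda^{-1}\sum_i\|y_i-F\phi_i\|^2$. Put $C=\nu I+\lambda^{-1}\sum_i\phi_i\phi_i^\top$ and $v(z)=\phi(z)^\top C^{-1}\phi(z)\in[0,1/\nu]$.*

*(a) Adding the term $(\phi(x),y(x))$ raises $E$ by $\|y(x)-F(x)\|^2/(\lambda+v(x))$ and multiplies the residual at $x$ by $\lambda/(\lambda+v(x))$.*

*(b) Suppose arbitrary terms are added one at a time, raising $E$ by $\Delta E$ and lowering $v(z)$ by $\Delta v(z)$ in total. Then the path traced by $F(z)$ has length at most $\sqrt{\Delta E\,\Delta v(z)}$.*

**Proof:** Add a term $(\phi,y)$, and put $r=y-F\phi$ and $D=\lambda+\phi^\top C^{-1}\phi$. The recursive least-squares formulas give

$$E'=E+\frac{\|r\|^2}{D},\qquad F'=F+\frac{r\phi^\top C^{-1}}{D},\qquad C'^{-1}=C^{-1}-\frac{C^{-1}\phi\phi^\top C^{-1}}{D}.$$

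This proves (a). It also gives $\|F'(z)-F(z)\|^2=(E'-E)(v(z)-v'(z))$, and (b) follows by Cauchy–Schwarz. ■

The criterion (3) satisfies (1) and (2) with $\gamma=\lambda/(1+\lambda)$, in line with the spectral bounds of Das & Kempe (2011) and Thiery & Ward (2022). For (1), substitute $F_S$ into (4) for $S\cup A$ and use (a). For (2), part (a) gives $g(z\mid S\setminus\{z\})\le(1+\lambda)\|r_S(z)\|^2/\lambda^2$, and we apply (5).

## 3. Hiding the optimal prototypes

The hard stream alternates between two regions, each containing half of $S^*$. The members of $S^*$ share a secret string. Each visit surrounds them with fresh decoys that reveal one more symbol of this string. The two halves follow Elenberg et al. (2017). Revealing one direction at a time follows the oracle lower bounds of Nemirovski & Yudin (1983) and Kornowski & Shamir (2024).

Fix an even $b$, integers $p,M\ge1$ and $\delta\in(0,1)$. Put

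$$L=p+2,\qquad J=p(p+1)b,\qquad n=\lceil 2MJ^2/\delta^2\rceil,\qquad \rho=(p+1)bn.$$

Thus $\rho=O(Mb^3p^5/\delta^2)$ and $p\rho=Jn$. Let $\Sigma\subset[0,1]$ consist of $N=\lceil 2(b+(Jn+1)^2L^2)/\delta\rceil$ symbols.

An observation is a triple $(s,u,i)$ with sign $s\in\{\pm1\}$, string $u\in\Sigma^L$ and tag $i\in\{1,\dots,b/2\}$. Our criteria ignore the tag. An observation takes $O(p\log\rho)$ bits, so $M$ can be chosen to exceed any given polynomial in $b$, $p$ and the size of an observation. Draw $u^*$ uniformly from $\Sigma^L$, and let $S^*$ be the $b$ observations with string $u^*$.

The stream is built from three units.

- A *segment of level $\ell$* has $n$ observations with a common sign and tag. Each string copies the first $\ell$ symbols of $u^*$ and draws the others independently and uniformly. The string at one uniformly random position is then replaced by $u^*$. The other observations are *decoys*.
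- A *round* has $b/2$ segments, one for each tag.
- *Phase $j$*, for $1\le j\le p+1$, has $2p$ rounds of sign $(-1)^j$.

In the *ladder stream*, phase $j$ has level $j$. In the *flat stream*, every phase has level $0$. These phases end at time $p\rho$. Afterwards the signs continue to alternate in the same pattern, and every string is $u^*$.

**Lemma 2.** *In both streams, $S^*$ recurs exactly with coverage time $\rho$. For any algorithm with $M$ bits, with probability at least $1-\delta$, the independently drawn symbols are all distinct and $S_{p\rho}$ contains only decoys.*

The proof is in Appendix A. By averaging, each algorithm has a fixed stream on which this event has probability at least $1-\delta$ over its seed. It remains to find criteria for which $S^*$ is optimal and all sets of decoys are poor.

## 4. Lower bounds on the number of periods

### 4.1. Approximately submodular criteria

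**Theorem 3.** *Let $\gamma,\alpha,\delta\in(0,1)$, let $b$ be even, and let $p,M\ge1$ be integers with*

$$p+2\le\frac{\alpha(1-\gamma)b}{2\ln(4/\alpha)}.$$

*There are a monotone $g$ satisfying (1) and (2), and a coverage time $\rho=O(Mb^3p^5/\delta^2)$, with the following property. Every algorithm with $M$ bits has a stream with exact recurrence on which $g(S_{p\rho})\le\alpha g^*$ with probability at least $1-\delta$.*

**Proof:** Let $\mathcal X$ be the set of all triples, and put $\eta=2(1-\gamma)$ and $\zeta=\alpha/4$. We define a random classifier $h$ of strings. Mark each pair (position, symbol) independently with probability $\zeta$, and draw a uniform sign $s_0$. Set $h(u)=s_0(-1)^{d(u)}$, where $d(u)$ is the length of the longest prefix of $u$ whose pairs are all marked. Let $\mathrm{err}_S$ count the $(s,u,i)\in S$ with $h(u)\ne s$, and define

$$g(S)=-\frac1\eta\ln\mathbb E\,e^{-\eta\,\mathrm{err}_S}.$$

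This function is monotone, vanishes at $\emptyset$ and does not depend on $u^*$.

*Approximate submodularity.* Let $\mathbb E_S$ denote expectation after reweighting $h$ by $e^{-\eta\,\mathrm{err}_S}$, and let $q_x=\mathbb E_S\,\mathrm{err}_{\{x\}}$. For $A$ disjoint from $S$, Jensen's inequality gives

$$g(S\cup A)-g(S)=-\frac1\eta\ln\mathbb E_S\,e^{-\eta\,\mathrm{err}_A}\le\sum_{x\in A}q_x .$$

For $x\notin S$,

$$g(x\mid S)=-\frac1\eta\ln\big(1-(1-e^{-\eta})q_x\big)\ge\frac{1-e^{-\eta}}{\eta}\,q_x\ge(1-\eta/2)q_x=\gamma q_x .$$

This proves (1). For $z\in S$, the inequality $\eta/(e^\eta-1)\ge1-\eta/2$ gives

$$g(z\mid S\setminus\{z\})=\frac1\eta\ln\big(1+(e^\eta-1)q_z\big)\le q_z/\gamma .$$

Since $g(S)=\eta^{-1}\ln\mathbb E_S\,e^{\eta\,\mathrm{err}_S}\ge\sum_{z\in S}q_z$, this proves (2).

*The optimum.* Every $h$ errs on exactly half of $S^*$, so $g(S^*)=b/2$. Every set has $g(S)\le\mathbb E\,\mathrm{err}_S=|S|/2$, so $S^*$ is optimal.

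*The decoys.* Use the ladder stream and the event of Lemma 2. Let $\mathcal E$ be the event that $s_0=1$ and the first $L-1$ pairs of $u^*$ are marked. Its probability is $\zeta^{L-1}/2\ge\zeta^L$.

A decoy from phase $j$ first differs from $u^*$ at position $j+1$. Given $\mathcal E$, it is classified correctly unless its pair at that position is marked, which has probability $\zeta$. Restrict the expectation defining $g$ to $\mathcal E$ and apply Jensen's inequality. Any set $S$ of at most $b$ decoys then has

$$g(S)\le\frac L\eta\ln\frac1\zeta+\zeta b\le\frac{\alpha b}4+\frac{\alpha b}4=\alpha g^*.\qquad\blacksquare$$

### 4.2. The generalized coherence criterion

In the next instance, the two halves of $S^*$ cancel a large common component and leave a small useful one. Nearly cancelling vectors also underlie the hard example for greedy column selection of Altschuler et al. (2016).

**Theorem 4.** *Let $\lambda>0$ and $\delta\in(0,1)$, let $b$ be even, and let $p,M\ge1$ be integers. There are a criterion (3), with a normalized kernel and uniform $\mu$, and a coverage time $\rho=O(Mb^3p^5/\delta^2)$, with the following property. Every algorithm with $M$ bits has a stream with exact recurrence on which, with probability at least $1-\delta$,*

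$$g(S_{p\rho})\le(1+\delta)\,\frac{\lambda}{\lambda+\max\{1,\ b/(4(p+2)^2)\}}\;g^* .$$

**Proof:** Let $\mathcal X$ contain all triples with $u\in[0,1]^L$, and let $\mu$ be the uniform probability measure. Take orthonormal vectors $e_0$ and $e_{j,a}$, for $j\le L$ and $a\in[0,1]$. For a small $\xi>0$, put

$$\psi(u)=\frac1{\sqrt L}\sum_{j=1}^Le_{j,u_j},\qquad \phi(s,u,i)=\sqrt\xi\,e_0+s\sqrt{1-\xi}\,\psi(u).$$

The resulting kernel is $\xi+(1-\xi)ss'(1-\mathrm{hamming}(u,u')/L)$. For each $z$, the function $k(\cdot,z)$ equals $\xi$ almost everywhere. After rescaling $g$, we may therefore take $y\equiv1$ and $g(S)=\mathbf 1^\top(\mathbf K_S+\lambda\mathbf I)^{-1}\mathbf 1$.

*The optimum.* Since $\mathbf K_S\succeq\xi\mathbf 1\mathbf 1^\top$, every set of size at most $b$ has $g(S)\le b/(\lambda+\xi b)$. Equality holds for $S^*$, because $\mathbf K_{S^*}\mathbf 1=\xi b\mathbf 1$.

*The decoys.* Put $D=\min\{4L^2,b\}$, and let $S$ be a set of at most $b$ decoys. On the event of Lemma 2, we construct an $F$ that equals $1$ on $S$ and has $\|F\|^2\le D/(1-\xi)$.

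**Case 1:** $4L^2\le b$. Use the ladder stream. Let $c_1=-1$ and $c_j=2(-1)^j$ for $j\ge2$, so that $c_1+\dots+c_j=(-1)^j$. Take

$$F=\sqrt{\frac L{1-\xi}}\ \sum_{j=1}^{L-1}c_j\,e_{j,u_j^*}^\top .$$

A decoy from phase $j$ agrees with $u^*$ in exactly the first $j$ positions. Hence $F(x)=(-1)^j(c_1+\dots+c_j)=1$, and $\|F\|^2\le4L^2/(1-\xi)$.

**Case 2:** $4L^2>b$. Use the flat stream. The vectors $\psi(u)$ of the decoys are orthonormal, so $F=(1-\xi)^{-1/2}\sum_{(s,u,i)\in S}s\,\psi(u)^\top$ has the required properties.

In both cases, substituting multiples $aF$ into (4) gives

$$g(S)\le\min_a\Big\{\frac{a^2D}{1-\xi}+\frac{(1-a)^2b}{\lambda}\Big\}=\frac b{\lambda+(1-\xi)b/D}.$$

Divide by $g^*=b/(\lambda+\xi b)$ and take $\xi$ small enough. ■

Appendix C gives variants for a finite space and for the Gaussian kernel.

Theorem 4 of Schlegel et al., read as a statement about approximately submodular functions, asserts a ratio approaching $1/2$ for every $\gamma$. For $\lambda<1$, the bound above rules this out: OnlineGreedy stores only $b$ observations, and $p$ can exceed $g^*/\epsilon_t$. Their proof drops a factor $1/\gamma^2$ in its last display. Retaining it gives the ratio $\gamma^2/(1+\gamma^2)$, with the same convergence time. Their result for submodular functions is unaffected.

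## 5. Matching the lower bounds online

The upper bounds use the threshold rule of Elenberg et al. (2017), which builds on Badanidiyuru et al. (2014). Our contribution here is its analysis under coverage. The rule stores at most $b$ observations and does not need to know $\rho$.

> **Algorithm 1** ThresholdGreedy
>
> **Input:** target value $\theta>0$
> $S\leftarrow\emptyset$ and $\tau\leftarrow\theta/b$
> **for** $t=1,2,\dots$: **if** $|S|<b$ and $g(x_t\mid S)\ge\tau$ **then** $S\leftarrow S\cup\{x_t\}$

While $g(S)<\theta$, the set is not full. Just after an observation is processed, its gain is then below $\tau$, whether or not it was accepted. Assumption 1 therefore gives the following fact.

$$\text{While } g(S)<\theta,\text{ each } z\in S^* \text{ has } g(z\mid S)\le\tau+\epsilon_r \text{ at some moment of every period.}\tag{6}$$

Without submodularity, the gain of $z$ can rise again. Both proofs below show that such a rise forces progress in $g(S)$.

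### 5.1. Approximately submodular criteria

**Theorem 5.** *Assume (1) and Assumption 1, and let $0<\theta\le(\gamma g^*-2b\epsilon_r)/4$. Then ThresholdGreedy has $g(S_t)\ge\theta$ for all $t\ge p\rho$, where $p=\max\{1,\lceil3(1-\gamma)b\rceil\}$.*

**Proof:** Suppose that $g(S_{p\rho})<\theta$, and put $\kappa=1/\gamma-1$. Let $d$ be the current gain of some $z\in S^*$. When an $x$ with gain $c\ge\tau$ is accepted, (1) with $A=\{x,z\}$ bounds the new gain by $d'\le(1+\kappa)d+\kappa c$. This bound is trivial if $z$ is now in $S$. Hence

$$d'+\tau\le(d+\tau)(1+\kappa c/\tau)\le(d+\tau)e^{\kappa c/\tau}.$$

Consider a period in which $g(S)$ rises by $\Delta$, and suppose that $\kappa\Delta\le\tau\ln2$. By (6), every $z\in S^*$ ends the period with gain at most $3\tau+2\epsilon_r$. Then (1) gives

$$\gamma(g^*-g(S))\le3\theta+2b\epsilon_r\le\gamma g^*-\theta,$$

contradicting $g(S)<\theta$.

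Every period therefore has $\kappa\Delta>\tau\ln2$, which is already impossible if $\gamma=1$. In particular $\Delta>0$, so $\Delta\ge\tau$. The total rise is below $b\tau$, so $p<\min\{b,\kappa b/\ln2\}$. This minimum is at most $3(1-\gamma)b$, by the first term if $\gamma\le1/2$ and by the second otherwise. This contradicts the choice of $p$. ■

### 5.2. The generalized coherence criterion

For the coherence criterion, the residuals on $S^*$ must be large on average at all times before the target is reached. Yet each residual is small once per period. They must therefore travel a distance proportional to $p$. Lemma 1 allows a distance of only $\sqrt{g(S)}$, so $g(S)$ grows like $p^2$. A related trade-off between progress and information gained about the input is used for matrix games by Karmarkar et al. (2025).

**Theorem 6.** *Let $g$ be the criterion (3), and let Assumption 1 hold. Suppose that $0<\theta\le g^*$ and that the integer $p\ge1$ satisfies*

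$$\sqrt{\lambda(g^*-\theta)}\ \ge\ \sqrt{(1+2\lambda)\theta+(1+\lambda)b\epsilon_r}+\frac{\sqrt{b\theta}}{2p}.$$

*Then ThresholdGreedy has $g(S_t)\ge\theta$ for all $t\ge p\rho$. For $\epsilon_r=0$, this covers every positive target*

$$\theta\le\frac{\lambda}{\lambda+\big(\sqrt{1+2\lambda}+\sqrt b/(2p)\big)^2}\;g^* .$$

**Proof:** Suppose that $g(S_{p\rho})<\theta$. Write $T_j=S_{j\rho}$ and $R_j(z)=\|r_{T_j}(z)\|$, for $0\le j\le p$.

*The residuals are large on average.* Let $\beta$ be the dual solution of (4) for $S^*$, and let $F^*=\sum_z\beta_z\phi(z)^\top$. Then

$$g^*=\sum_{z\in S^*}\langle\beta_z,y(z)\rangle=\|F^*\|^2+\lambda\|\beta\|^2 .$$

By (5), $\|F_{T_j}\|\le\sqrt\theta$, so

$$\sum_{z\in S^*}\langle\beta_z,r_{T_j}(z)\rangle=g^*-\langle F^*,F_{T_j}\rangle\ge g^*-\|F^*\|\sqrt\theta\ge\|\beta\|\sqrt{\lambda(g^*-\theta)}.$$

The last step is Cauchy–Schwarz for $(\|F^*\|,\sqrt\lambda\|\beta\|)$ and $(\sqrt\theta,\sqrt{g^*-\theta})$. The unit vector $a$ with entries $a_z=\|\beta_z\|/\|\beta\|$ therefore satisfies

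$$\sum_{z\in S^*}a_zR_j(z)\ge\sqrt{\lambda(g^*-\theta)}\qquad(0\le j\le p).\tag{7}$$

*Each residual is small once per period.* For each $z\in S^*$, choose a moment in period $j$. Take the end of the period if $z\in T_j$, and the moment from (6) otherwise. Let $m_j(z)$ be the norm of the residual at $z$ at that moment. Apply (5) to the first kind of point and Lemma 1(a) to the second. This gives

$$\sum_{z\in S^*}m_j(z)^2\le\lambda\theta+(1+\lambda)b(\tau+\epsilon_r)=(1+2\lambda)\theta+(1+\lambda)b\epsilon_r.\tag{8}$$

*The residuals cannot travel far.* Let $P_j(z)$ be the length of the path traced by the residual at $z$ during period $j$. The triangle inequality gives

$$R_{j-1}(z)+R_j(z)\le2m_j(z)+P_j(z).$$

Lemma 1(b) gives $\sum_jP_j(z)\le\sqrt{g(T_p)}<\sqrt\theta$. Multiply the last display by $a_z$ and sum over $z$ and $j$. Using (7), (8) and $\sum_za_z\le\sqrt b$, we obtain

$$2p\sqrt{\lambda(g^*-\theta)}<2p\sqrt{(1+2\lambda)\theta+(1+\lambda)b\epsilon_r}+\sqrt{b\theta}.$$

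This contradicts the hypothesis. ■

When $\epsilon_r=0$, the target can be guessed as in Badanidiyuru et al. (2014). Let $g_1$ be the largest singleton value seen so far. After one period, (1) gives $g^*\le bg_1/\gamma$. Keep the best singleton, and run one copy of Algorithm 1 for each power of $1+\epsilon$ currently in $[g_1,bg_1/\gamma]$. Every power up to $g^*$ is either attained by the singleton or has a copy running by the end of the first period. The best of these sets thus satisfies Theorems 5 and 6 with one extra period and a loss of $1+\epsilon$. There are $O(1+\epsilon^{-1}\log(b/\gamma))$ copies.

The ratios in Theorems 4 and 6 agree up to an absolute constant for all $\lambda$, $b$ and $p$. For fixed $\lambda$, with $p\to\infty$, $p=o(\sqrt b)$ and $\delta\to0$, both are $(4+o(1))\lambda p^2/b$. With more storage, the other end of the lower bound is attained as well.

**Theorem 7.** *Let $g$ be the criterion (3), and let $S^*$ recur exactly. Let $\gamma=\lambda/(1+\lambda)$, $0<\epsilon<1/9$, and let the integer $p$ be at least $\epsilon^{-2}\max\{1/\lambda,\sqrt{3b/\lambda}\}$. Given $\rho$, $p$ and some $\theta\in[g^*,2g^*]$, an algorithm storing $O(pb/\epsilon^2)$ observations achieves*

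$$g(S_{p\rho})\ge\Big((1-9\epsilon)\gamma-\frac b\gamma e^{-\epsilon^2b/2}\Big)g^* .$$

The proof is in Appendix B. The estimate $\theta$ can again be guessed after one period.

## 6. Conclusion

We determined how many coverage periods prototype selection needs with bounded memory when the criterion is not submodular. For every fixed $\gamma<1$, the order $b$ convergence time of Schlegel et al. is optimal. For their coherence criterion at fixed $\lambda$, it can be improved to order $\sqrt b$ and no further, with sharp constants on either side of that scale.

The lower bounds use streams whose non-optimal observations change between periods. They make no claim about independent samples, or about the log-determinant, which is submodular. The exact ratio for the coherence criterion when $p$ is a constant multiple of $\sqrt b$ remains open.

## A. Hiding a recurring string from bounded memory

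**Proof of Lemma 2:** A window of $\rho$ steps has the length of $2p+2$ rounds, so it contains $2p+1$ consecutive complete rounds. A phase has only $2p$ rounds, so the window contains a complete round of each sign. It therefore contains $S^*$.

For the second claim, we apply the average encoding argument of Klauck et al. (2001) to one segment at a time. Fix the algorithm's seed. There are $J$ segments up to time $p\rho$. Let $\mathsf H_i$ be the experiment in which the replacement by $u^*$ is omitted in the first $i$ segments. The actual stream is $\mathsf H_0$.

Compare $\mathsf H_{i-1}$ with $\mathsf H_i$. Let $\ell$ be the level of segment $i$, and write $u^*=(\pi,U)$, where $\pi$ has $\ell$ symbols. Levels never decrease, so in both experiments the earlier segments depend on $u^*$ only through $\pi$. Condition on $\pi$ and on the state before segment $i$. The suffix $U$ remains uniform.

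In both experiments, the suffixes $V_1,\dots,V_n$ shown in segment $i$ are independent and uniform, and the next state $Z$ is a function of them. In $\mathsf H_{i-1}$, we have $U=V_k$ for a uniform index $k$ independent of these suffixes. In $\mathsf H_i$, the suffix $U$ is independent of them.

Independence of the $V_k$ gives $\sum_kI(Z;V_k)\le H(Z)\le M\ln2$. By convexity and Pinsker's inequality, the total variation distance between the two laws of $(Z,U)$ is at most

$$\frac1n\sum_{k=1}^n\sqrt{I(Z;V_k)/2}\le\sqrt{M/(2n)} .$$

The rest of each experiment is the same random function of $(Z,u^*)$. Summing over $i$, the laws of $(S_{p\rho},u^*)$ in $\mathsf H_0$ and $\mathsf H_J$ are within $J\sqrt{M/(2n)}\le\delta/2$.

All levels are below $L$, so in $\mathsf H_J$ the last symbol of $u^*$ is independent of the output. Some output has string $u^*$ with probability at most $b/N$ there, and hence at most $b/N+\delta/2$ in $\mathsf H_0$. Two independently drawn symbols coincide with probability at most $(Jn+1)^2L^2/N$. By the choice of $N$, these probabilities sum to at most $\delta$. ■

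## B. Reaching the limiting ratio

The algorithm accumulates weights that never decrease, as in the reweighted least-squares method of Ene & Vladu (2019). The rounding step is a form of Maurey's sampling argument.

**Proof of Theorem 7:** Assume $g^*>0$. For each positive multiple $\tau$ of $\epsilon\theta/b$ up to $2\theta/b$, run the following procedure. Keep a list $\Lambda$, initially empty, and a number $\nu$, initially $\epsilon p$. Let

$$E=\min_F\ \nu\|F\|^2+\lambda^{-1}\sum_{x\in\Lambda}\|y(x)-F(x)\|^2 .$$

Append an observation if it has not been appended in the current period and doing so raises $E$ by at least $\tau$. Raise $\nu$ by one at the end of each period. Stop if $|\Lambda|\ge2pb/\epsilon$.

After $p$ periods, let $\mathcal P$ be the set of points stored by all runs, and output its best subset of size at most $b$. There are at most $2/\epsilon$ runs, which gives the storage bound.

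*A fractional relaxation.* For $w\in[0,1]^{\mathcal P}$, define

$$G(w)=\min_F\ \|F\|^2+\lambda^{-1}\sum_xw_x\|y(x)-F(x)\|^2,\qquad H(m)=\max_{\sum_xw_x\le m}G(w).$$

Both functions are concave and nondecreasing, and $H(0)=0$. We show that $H(b)\ge(1-8\epsilon)g^*$, and may assume that $H(b)<g^*$.

Take a supporting line $H(m)\le H_0+\sigma m$ at $m=b$. Then $H_0,\sigma\ge0$ and $H_0+\sigma b=H(b)$. Consider a run with $\epsilon\theta/b\le\tau-\sigma\le2\epsilon\theta/b$. Dividing the multiplicities in $\Lambda$ by $(1+\epsilon)p$ gives admissible weights, and $\nu\le(1+\epsilon)p$. Hence, at all times,

$$\tau|\Lambda|\le E\le(1+\epsilon)pH_0+\sigma|\Lambda|.\tag{9}$$

It follows that $|\Lambda|<2pb/\epsilon$, so this run never stops early. It also follows that $E\le3pg^*/\epsilon$.

*Progress in one period.* Let $F_j$ be the minimizer after $\nu$ is raised at the end of period $j$. That step raises $E$ by at least $\|F_j\|^2$. For $z\in S^*$, let $F_{j,z}$ be the minimizer just before $z$ first appears in period $j$.

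Since $v(z)\le1/(\epsilon p)\le\epsilon\lambda$, Lemma 1(a) shows that $z$ then offers a gain of at least $\|y(z)-F_{j,z}(z)\|^2/((1+\epsilon)\lambda)$. Whether or not $z$ is accepted, $E-\tau|\Lambda|$ rises by at least this gain minus $\tau$. No other observation lowers $E-\tau|\Lambda|$. Over the period, it therefore rises by at least $W_j/(1+\epsilon)-b\tau$, where

$$W_j=\|F_j\|^2+\lambda^{-1}\sum_{z\in S^*}\|y(z)-F_{j,z}(z)\|^2 .$$

Put $d_j^2=\lambda^{-1}\sum_{z\in S^*}\|F_j(z)-F_{j,z}(z)\|^2$. Substituting $F_j$ into (4) for $S^*$ and using the triangle inequality gives $\sqrt{W_j}\ge\sqrt{g^*}-d_j$. Thus $W_j\ge g^*-2d_j\sqrt{g^*}$.

*Summing over periods.* On the span of the features of $\mathcal P\cup S^*$, raising $\nu$ by one is the same as adding the terms $(\sqrt\lambda\,e,0)$ for an orthonormal basis of vectors $e$. Lemma 1(b) therefore applies throughout the run. With $\Delta_j$ denoting the size of a change during period $j$, it gives $d_j^2\le\lambda^{-1}\Delta_jE\sum_z\Delta_jv(z)$. By Cauchy–Schwarz,

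$$\sum_jd_j\le\sqrt{\frac{Eb}{\lambda\epsilon p}}\le\frac1\epsilon\sqrt{\frac{3bg^*}\lambda}\le\epsilon p\sqrt{g^*}.$$

At the end of the run, we thus have $E-\tau|\Lambda|\ge p((1-3\epsilon)g^*-b\tau)$. By (9), the same quantity is at most $p(H_0+\epsilon g^*)$. Therefore

$$H(b)=H_0+\sigma b\ge(1-4\epsilon)g^*-b(\tau-\sigma)\ge(1-8\epsilon)g^* .$$

*Rounding.* Let $w$ attain $H(b)$, with minimizer $F$, and discard points of weight zero. Put $\beta_x=w_x(y(x)-F(x))/\lambda$ and $B=\sum_x\|\beta_x\|^2/w_x$. Optimality of $F$ gives

$$F=\sum_x\beta_x\phi(x)^\top,\qquad H(b)=\sum_x\langle\beta_x,y(x)\rangle=\|F\|^2+\lambda B .$$

Form a set $R$ by including each $x$ independently with probability $q_x=(1-\epsilon)w_x$. In the dual form of (4) for $R$, use the coefficients $c\beta_x/q_x$ with $c=(1-\epsilon)\gamma$. Then

$$\mathbb E\,g(R)\ge2cH(b)-c^2\Big(\|F\|^2+\frac{1+\lambda}{1-\epsilon}B\Big)\ge cH(b)\ge(1-9\epsilon)\gamma g^* .$$

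By (1), $g(R)\le|R|g^*/\gamma$. Since $\mathbb E|R|\le(1-\epsilon)b$, Bernstein's inequality gives

$$\mathbb E\big[|R|\,\mathbf 1_{|R|>b}\big]=\sum_xq_x\Pr\big(|R\setminus\{x\}|\ge b\big)\le b\,e^{-\epsilon^2b/2}.$$

Oversized sets thus contribute at most $(b/\gamma)e^{-\epsilon^2b/2}g^*$ to $\mathbb E\,g(R)$. Some subset of $\mathcal P$ of size at most $b$ therefore has the claimed value. ■

## C. Variants of the hard kernel

**A finite space.** Theorem 4 also holds on a finite space, with nonuniform weights. Keep only the triples with symbols in $\Sigma$. Add $n_0$ points whose symbols occur nowhere else, and let $\mu$ be uniform on these new points. The criterion is unchanged on sets that avoid them. On other sets, its rescaled value is $\mathbf 1^\top(\mathbf K_S+\lambda\mathbf I)^{-1}\mathbf 1+O(1/n_0)$.

The first term equals $b/(\lambda+\xi b)$ only if the vectors $s\psi(u)$ sum to zero, which is impossible in a set containing a new point. Only finitely many kernel matrices can occur, independently of $n_0$. Thus $S^*$ remains optimal for large $n_0$, and the proof applies.

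**The Gaussian kernel.** A quadratic bound also holds for the Gaussian kernel, with two differences: the criterion fits one fixed function, and the recurring set is only nearly optimal. Embed $(s,u,i)$, with $u\in\Sigma^L$, as $x=(s\xi,\psi(u))$, and use $k(x,x')=e^{-\|x-x'\|^2/2}$. In (4), take $y(x)=s$. This is a multiple of the difference of the kernels centered at $(1,0)$ and $(-1,0)$, so maximizing $g$ is the regularized form of objective (1) of Schlegel et al. for that function.

Every set of size at most $b$ has $g(S)\le b/\lambda$, while

$$g(S^*)=\frac b{\lambda+\frac b2(1-e^{-2\xi^2})}\longrightarrow\frac b\lambda\qquad(\xi\to0).$$

On these points, $k(x,x')=e^{-(1+\xi^2)}\sum_{m\ge0}\langle x,x'\rangle^m/m!$. A linear function $\langle w,\cdot\rangle$ therefore has squared kernel norm at most $e^{1+\xi^2}\|w\|^2$. With $w=\sqrt L\sum_{j<L}c_je_{j,u_j^*}$, this function equals $y$ on all ladder decoys, on the event of Lemma 2. For small $\xi$, the last step in the proof of Theorem 4 gives, with probability at least $1-\delta$,

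$$g(S_{p\rho})\le(1+\delta)\,\frac{4e\lambda(p+2)^2}{b}\,g(S^*).$$
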